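# How Many Perturbation Steps Does Adversarial Noise Need? Sharp Rates and a 2/π Barrier for Quadratic ℓ∞ Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are often fine-tuned against small $\ell_\infty$ perturbations of their input embeddings, and the gradient steps that produce these perturbations are expensive. In the small-radius limit, the inner problem is to maximize a positive semidefinite quadratic form over the $n$-dimensional cube. We determine how the worst-case quality of an attack on this quadratic problem depends on its number of steps.

We give an attack that uses $T$ sequential steps, each evaluating $O(T\log^2(nT))$ gradients in parallel, and attains in expectation a fraction $\Omega(n^{-1/(2T+1)})$ of the optimum. No $T$-step attack with $Q$ gradients in total guarantees more than $O((Q/n)^{1/(2T+1)})$. With polylogarithmically many gradients per step, every fixed ratio below $2/\pi$ takes $\Theta(\log n)$ steps. Every fixed ratio above $2/\pi$ takes $\Omega(n)$ gradients, even with unlimited computation. These lower bounds use forms of rank up to $n$, which correspond to models with many outputs. Finally, projected gradient ascent with saturating steps and a Gaussian start is optimal, up to a constant, among one-gradient attacks. From its second step onward, its ratio stays at $\Theta(n^{-1/4})$.

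## 1 Introduction

Adversarial regularization trains a network to keep its prediction stable under the worst small change of its input. That change is unknown, so every training step includes an attack that searches for it using input gradients. The steps of the attack run one after another, and a larger batch does not shorten this chain.

ScaLA (Zhang, Naresh and He, 2022) puts this cost at the center of large-batch fine-tuning. It perturbs embeddings within an $\ell_\infty$ ball of radius $10^{-5}$ and maximizes the symmetric KL divergence from the model's own prediction. It uses one step of projected gradient ascent (PGA), after finding that further steps did not improve accuracy. Its convergence statement, however, has an error floor proportional to the error of the inner maximizer. This leaves a basic question open: how close to the worst perturbation can any attack get in a given number of steps?

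For a small Euclidean ball, the inner problem is an eigenvector problem and the answer is known. The cube is harder. The problem has poor local maxima, and its natural metric depends on unknown coordinate weights. An attack must learn those weights while it searches for the sensitive direction.

We answer the question for the quadratic problem that arises in the small-radius limit. Our contributions are as follows. (1) We give an attack that learns the weights and the direction in the same pass. It attains ratio $\Omega(n^{-1/(2T+1)})$ in $T$ batched steps, and any fixed ratio below $2/\pi$ in $O(\log n)$ batched steps. For polylogarithmic batches, both the exponent and the logarithmic step count are optimal. (2) We prove, without complexity assumptions, that any fixed ratio above $2/\pi$ needs $\Omega(n)$ gradients when the rank of the form is unrestricted. (3) We find the worst-case ratio of saturated PGA from a Gaussian start, up to constants, for every number of steps.

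## 2 Background and Related Work

Virtual adversarial training (Miyato et al., 2019) expands the divergence to second order and applies the power method on a Euclidean ball. SMART (Jiang et al., 2020) and ScaLA use related regularizers for language models. For the Euclidean problem, Kuczyński and Woźniakowski (1992) analyze the power and Lanczos methods. Simchowitz, El Alaoui and Recht (2018) prove lower bounds from spiked Wigner matrices, including for batched queries. Theorem 5.1 adapts their construction, with an information recursion in the style of Price and Woodruff (2013).

On the cube, the problem is the positive semidefinite Grothendieck problem. Rounding its semidefinite relaxation gives ratio $2/\pi$ (Rietz, 1974; Nesterov, 1998), and any better constant is NP-hard (Briët, Regev and Saket, 2017). NP-hardness does not bound the number of gradients, since an attack with unlimited computation might need very few. Our barrier uses the negatively spiked Wishart planting of Bandeira, Kunisky and Wein (2019). They use it to show hardness of certification under the low-degree conjecture. We prove that it hides the planted vector from linearly many adaptive queries.

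First-order solvers for the relaxation include those of Arora and Kale (2007) and Lee and Padmanabhan (2019). They nest a matrix-function computation inside a weight-update loop, which gives polylogarithmic depth at fixed accuracy. For example, Arora–Kale as presented by Lee and Padmanabhan uses on the order of $\log^2 n$ sequential products. Awasthi et al. (2019, 2020) use such relaxations for attacks and certification. To our knowledge, neither logarithmic depth nor the sharp $T$-step rate was known for the cube.

Our attack borrows three ideas. Its normalization is that of AdaGrad (Duchi, Hazan and Singer, 2011). Discarding a probe once it has influenced the algorithm resembles sketch switching (Ben-Eliezer et al., 2020). Lemma B.1 is an elementary relative of the operator inequality of Furuta (1987).

## 3 Challenges and Motivation

This section sets up the problem and examines the standard attack.

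**The inner problem.** Let a network have twice continuously differentiable logits, with Jacobian $J$ at the embedding $\xi\in\mathbb R^n$ and predicted probabilities $\gamma$. The symmetric KL divergence between its predictions at $\xi$ and $\xi+\omega\delta$ is
$$\omega^2\delta^\top H\delta+O(\omega^3),\qquad H=J^\top(\operatorname{diag}\gamma-\gamma\gamma^\top)J .$$
Its gradient in $\delta$ is $2\omega^2H\delta+O(\omega^3)$. For an affine vector-valued predictor with squared loss, the quadratic expression is exact at every radius, with $H=J^\top J$. We therefore study
$$f(\delta)=\delta^\top H\delta,\qquad \mathrm{OPT}=\max_{\delta\in[-1,1]^n}f(\delta),$$
where $H\succeq0$ is unknown and nonzero, and $n\ge3$.

**Cost and quality.** A *gradient* is an exact product $Hx$ with a vector $x$ chosen by the attack. A *step* is a batch of gradients whose queries depend only on earlier steps and private randomness. The size of the batch is its *width*. After its last step, the attack outputs $\delta\in[-1,1]^n$. Its *ratio* is $\inf_H\mathbb E f(\delta)/\mathrm{OPT}$.

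**Analysis of PGA.** *Saturated PGA* starts at a positive multiple of a standard Gaussian vector and iterates $\delta_t=\operatorname{sign}(H\delta_{t-1})$. This is sign-gradient PGA with step size at least twice the radius. It is also the large-step limit of the update used by ScaLA.

**Theorem 3.1** (proof in Appendix C). *The ratio $R_T$ of saturated PGA with $T$ steps satisfies*
$$\tfrac2\pi n^{-1/3}\le R_1\le16\,n^{-1/3},\qquad \tfrac2\pi n^{-1/4}\le R_T\le4(n-2)^{-1/4}\quad(T\ge2).$$
*The first upper bound holds for every attack that uses one gradient. The second already holds on a form of rank two.*

Thus one saturated step makes the best use of one gradient, up to a constant. Later steps can be wasted, because taking signs erases a weak component before it has time to grow.

**Role of the output dimension.** The rank of $H$ is at most the number of outputs. If the rank is at most $r$, then $r$ Gaussian gradients determine $H$ almost surely. The lower bounds of Section 5 then hold with $n$ replaced by $\min(n,r)$, by padding with zeros. They are informative for token-level prediction and other large output spaces, and not for a classifier with a few labels.

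## 4 The Proposed Method

We write $|\cdot|$ for the Euclidean norm. For a matrix $U$ with rows $U_1,\dots,U_n$, put
$$f(U)=\operatorname{tr}U^\top HU,\qquad \|U\|_{2,1}=\sum_i|U_i|.$$
Call $U$ *feasible* if every $|U_i|\le1$. Let $\mathrm{SDP}\ge\mathrm{OPT}$ be the maximum of $f(U)$ over feasible $U$. Gaussian rounding turns a feasible $U$ into a perturbation of expected value at least $\frac2\pi f(U)$ (Lemma A.1).

### 4.1 A Power Method with Growing Weights

We replace the sign by division by a weight that accumulates past gradients:
$$y_t=Hx_t,\qquad w_{t,i}^2=w_{t-1,i}^2+|y_{t,i}|^2,\qquad x_{t+1,i}=y_{t,i}/w_{t,i}.$$
This update preserves weak components and keeps the iterates in the cube.

Two facts drive the analysis. First, the weights only increase. As a result, the product of all the iteration matrices amplifies at least as strongly as a power method run with the final weights from the start. There is no need to restart when the weights change.

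Second, the values of the iterates are bounded by a telescoping sum of weight increments. If the weights end up large, the past gradients give a good feasible matrix. If they end up small, the last iterate does.

### 4.2 Keeping the Probes Independent

Amplification helps only if the starting vector has a component in the amplified direction. This can fail when the weights depend on that same vector. We therefore advance several independent blocks of probes together. Each step uses one block to update the weights and then retires it.

**Algorithm 1: Sweep$(w_0,\beta,T,k)$.** The inputs are positive weights $w_0\in\mathbb R^n$, a scale $\beta>0$, a step count $T$ and a block size $k$. Write $W_t=\operatorname{diag}(w_t)$.

1. Draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_{T+1}\in\mathbb R^{n\times k}$. Set $Z_j=\sqrt{\beta/k}\,W_0^{-1/2}\Gamma_j$.
2. For $t=1,\dots,T$:
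   - Compute $HZ_j$ for all $j\ge t$ in one step.
   - Retire block $t$, recording $X_t=Z_t$ and $Y_t=HZ_t$.
   - Set $w_{t,i}=(w_{t-1,i}^2+|Y_{t,i}|^2)^{1/2}$ for every $i$.
   - Set $Z_j\leftarrow W_t^{-1}HZ_j$ for all $j>t$.
3. Return the pairs $(X_t,Y_t)$ for $t\le T$, together with $X_{T+1}=Z_{T+1}$.

**Assembling the attack.** For a fixed step budget, we run sweeps in parallel at $O(\log n)$ scales. For a ratio near $2/\pi$, we run sweeps in sequence and initialize the weights of each from the previous one. Appendix B gives the parameters and proofs.

**Theorem 4.1.** *For every $T\ge1$, there is an attack with $T$ steps of width $O(T\log^2(nT))$ such that, for every $H\succeq0$,*
$$\mathbb Ef(\delta)\ge\tfrac1{50}\,n^{-1/(2T+1)}\,\mathrm{SDP}.$$

**Theorem 4.2.** *For $0<\varepsilon<1$, there is an algorithm with $O(\varepsilon^{-2}\log(n/\varepsilon))$ steps of width $O(\varepsilon^{-5}\log^2(n/\varepsilon))$ that returns a feasible $U$. For every $H\succeq0$, it satisfies $f(U)\ge(1-\varepsilon)\mathrm{SDP}$ with probability at least $1-\varepsilon$. Rounding gives an attack of ratio at least $\frac2\pi(1-\varepsilon)^2$.*

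## 5 Evaluation

We evaluate the method by comparing it with all possible attacks in the model of Section 3. We report no experiments.

### 5.1 Main Results: Lower Bounds for Every Attack

Both theorems allow randomization and unlimited computation. Their proofs are in Appendix D.

**Theorem 5.1.** *An attack with $T\ge1$ steps and at most $Q$ gradients in total has ratio at most*
$$12\left(\frac{Q+1}{n}\right)^{1/(2T+1)}.$$

**Theorem 5.2.** *For every $\varepsilon>0$, there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every attack with at most $cn$ gradients has ratio at most $2/\pi+\varepsilon$. The gradients may be fully sequential.*

The resulting picture is as follows.

| Budget | Best worst-case ratio |
|---|---|
| One gradient | $\Theta(n^{-1/3})$ |
| Fixed $T$ steps, sufficient polylogarithmic width | $n^{-1/(2T+1)}$, up to logarithmic factors |
| $\omega(\log n)$ steps, sufficient polylogarithmic width, $o(n)$ gradients in total | $2/\pi\pm o(1)$ |
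| $n$ gradients, unlimited computation | $1$ |

### 5.2 Analysis Results

**Tightness.** At the width used in Theorem 4.1, its guarantee is within a factor $O((\log n)^{1/T})$ of Theorem 5.1. This factor is constant once $T\ge\log\log n$. If $Q\le n^{1-a}$ for a fixed $a>0$, Theorem 5.1 shows that any constant ratio needs $\Omega(\log n)$ steps. Hence the dependence of the step count on $n$ in Theorem 4.2 is optimal.

**The inner maximization oracle.** For every attack with $o(n)$ gradients, some quadratic instance makes its expected error at least a fraction $1-2/\pi-o(1)$ of the regularizer. An arbitrarily accurate inner oracle is therefore unavailable at sublinear cost. If the regularizer is instead defined as $\mathrm{SDP}$, which lies between $\mathrm{OPT}$ and $\frac\pi2\mathrm{OPT}$, then Theorem 4.2 provides any fixed relative accuracy in $O(\log n)$ steps.

**Relation to random noise.** $\mathrm{SDP}$ is the largest expected value of $f$ under centered Gaussian noise with coordinate variances at most one. The matrix $U$ in Theorem 4.2 thus gives a nearly worst such noise, $N(0,UU^\top)$.

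## 6 Conclusions and Future Directions

For the quadratic $\ell_\infty$ inner problem, batched attack steps improve the ratio at the rate $n^{-1/(2T+1)}$. After logarithmically many steps the ratio approaches $2/\pi$, and it stays there until the number of gradients is linear in $n$.

These are worst-case statements about the inner problem, and they do not predict test accuracy. Three questions remain open here: whether $O(\log n)$ gradients in total give a constant ratio, how PGA behaves with small steps, and which nonlinear models admit similar guarantees at a fixed radius.

## Appendix A: Supporting Results

We use three standard Gaussian estimates (see Davidson and Szarek, 2001; Vershynin, 2018). The matrix norm $\|\cdot\|$ is the operator norm.

- **(F1)** For $0<u<1$, $\Pr(|\chi_k^2/k-1|\ge u)\le2e^{-ku^2/8}$.
- **(F2)** For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie in $[\sqrt p-\sqrt q-u,\sqrt p+\sqrt q+u]$, except with probability $2e^{-u^2/2}$. An $n\times n$ GOE matrix, with off-diagonal variance $1/n$ and diagonal variance $2/n$, has norm at most $3$, except with probability $2e^{-n/4}$.
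- **(F3)** For a standard Gaussian $n\times r$ matrix $\Gamma$, $\max_{|a|=1}\|\Gamma a\|_1\le n\sqrt{2/\pi}+\sqrt{nr}+u\sqrt n$, except with probability $e^{-u^2/2}$. This is the Chevet–Gordon inequality combined with Gaussian concentration.

Let $N(Y)$ denote $Y$ with each nonzero row scaled to unit length. For $HX\ne0$, define
$$\mu(X)=\|HX\|_{2,1}^2/f(X).$$
This number can be computed from $X$ and $HX$.

**Lemma A.1.**

1. *If $U$ is feasible, $g$ is standard Gaussian and $\delta_i=|U_i|\operatorname{sign}\langle U_i,g\rangle$, then $\mathbb Ef(\delta)\ge\frac2\pi f(U)$.*
2. *$\mu(X)\le f(N(HX))\le\mathrm{SDP}$.*
3. *For positive diagonal $W$, $\mathrm{SDP}\le\|W^{-1/2}HW^{-1/2}\|\operatorname{tr}W$. In particular, $\mathrm{SDP}\le n\|H\|$.*

*Proof.* (1) We have $\mathbb E\,\delta g^\top=\sqrt{2/\pi}\,U$. Hence $\delta-\sqrt{2/\pi}\,Ug$ is uncorrelated with $g$, and $\mathbb E\,\delta\delta^\top\succeq\frac2\pi UU^\top$.

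(2) With $U=N(HX)$, Cauchy–Schwarz gives $\|HX\|_{2,1}=\operatorname{tr}U^\top HX\le\sqrt{f(U)f(X)}$.

(3) If $H\preceq\lambda W$, then $f(U)\le\lambda\sum_iW_{ii}|U_i|^2$. ∎

**Lemma A.2.** *Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. Let $P$ be a fixed orthogonal projection of rank at most $t$, and let $0<\theta<1$. Then*
$$\mathbb E\exp(\theta n|Pv|^2/2)\le(1-\theta)^{-t/2}.$$

*Proof.* For standard Gaussian $g$, the left side equals $\mathbb E_g\mathbb E_v\exp(\sqrt{\theta n}\langle Pg,v\rangle)$. Since $\cosh u\le e^{u^2/2}$, this is at most $\mathbb E_g\exp(\theta|Pg|^2/2)\le(1-\theta)^{-t/2}$. ∎

## Appendix B: Convergence Analysis

We first prove amplification under growing weights, then analyze one sweep, and then assemble the two attacks.

**Lemma B.1.** *Let $0\prec W_0\preceq\dots\preceq W_T$ be diagonal. Put $L_0=W_0^{-1/2}$, $L_t=W_t^{-1}HL_{t-1}$ and $\lambda=\|W_T^{-1/2}HW_T^{-1/2}\|$. Then*
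$$\|H^{1/2}L_T\|^2\ge\lambda^{2T+1}.$$

*Proof.* Let $K_t=H^{1/2}W_t^{-1}H^{1/2}$. Then $K_0\succeq\dots\succeq K_T\succeq0$, $\|K_T\|=\lambda$, and
$$H^{1/2}L_T=K_T\cdots K_1H^{1/2}W_0^{-1/2}.$$
Take a unit top eigenvector $u_T$ of $K_T$ and run backwards, setting $u_{t-1}=K_tu_t$. We claim that $\langle u_t,K_tu_t\rangle\ge\lambda|u_t|^2$ for every $t$.

The claim holds at $t=T$. Suppose it holds at some $t\ge1$. Cauchy–Schwarz gives $|u_{t-1}|\ge\lambda|u_t|$. The moments $m_j=\langle u_t,K_t^ju_t\rangle$ are log-convex in $j$, so $m_3/m_2\ge m_1/m_0\ge\lambda$. Therefore
$$\langle u_{t-1},K_{t-1}u_{t-1}\rangle\ge\langle u_{t-1},K_tu_{t-1}\rangle=m_3\ge\lambda m_2=\lambda|u_{t-1}|^2.$$
This proves the claim. Finally,
$$|(H^{1/2}L_T)^\top u_T|^2=\langle u_0,K_0u_0\rangle\ge\lambda|u_0|^2\ge\lambda^{2T+1}.\qquad∎$$

**Lemma B.2.** *Fix the inputs of Algorithm 1 and $0<\eta\le1/3$. Put $s_t=\sum_iw_{t,i}$ and $\theta=(\beta/\min_iw_{0,i})^{1/2}$. Except with probability $8nTe^{-k\eta^2/32}$, the matrix $X_{T+1}/(1+\eta)$ is feasible and*
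$$f(X_{T+1})\ge\frac{\beta}{1+\eta}\left(\frac{\mathrm{SDP}}{s_T}\right)^{2T+1},\tag{1}$$
$$\sum_{t=1}^Tf(X_t)\le(1+\eta)\big(\theta\|Y_1\|_{2,1}+2(s_T-s_0)\big).\tag{2}$$

*Proof.* In the notation of Lemma B.1, $X_t=\sqrt{\beta/k}\,L_{t-1}\Gamma_t$. The matrix $L_{t-1}$ depends only on $\Gamma_1,\dots,\Gamma_{t-1}$.

If a vector $a$ is independent of $\Gamma_j$, then (F1) gives
$$\frac{|a|^2}{1+\eta}\le\frac{|a^\top\Gamma_j|^2}{k}\le(1+\eta)|a|^2,\tag{3}$$
except with probability $2e^{-k\eta^2/32}$. Apply this to:

- each row of $L_0$, with $\Gamma_1$;
- each row of $HL_{t-1}$, with both $\Gamma_t$ and $\Gamma_{t+1}$, for $1\le t\le T$;
- the vector $(H^{1/2}L_T)^\top u_T$ from Lemma B.1, with $\Gamma_{T+1}$.

There are at most $4nT$ applications. Assume that all of them hold.

We have $f(X_{T+1})\ge|u_T^\top H^{1/2}X_{T+1}|^2\ge\beta\lambda^{2T+1}/(1+\eta)$. Lemma A.1(3) gives $\lambda\ge\mathrm{SDP}/s_T$, which proves (1).

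Comparing the applications to $\Gamma_t$ and $\Gamma_{t+1}$ gives
$$|X_{t+1,i}|\le(1+\eta)\frac{|Y_{t,i}|}{w_{t,i}}\le1+\eta.\tag{4}$$
This proves feasibility.

For $1\le t<T$, apply Cauchy–Schwarz to the vectors $(w_{t-1,i},|Y_{t,i}|)$ and $(w_{t,i},|Y_{t+1,i}|)$. It gives
$$w_{t-1,i}w_{t,i}+|Y_{t,i}||Y_{t+1,i}|\le w_{t,i}w_{t+1,i}.$$
Together with (4), this yields
$$f(X_{t+1})=\sum_i\langle X_{t+1,i},Y_{t+1,i}\rangle\le(1+\eta)(s_{t+1}-s_{t-1}).$$
These bounds sum to at most $2(1+\eta)(s_T-s_0)$. Also $|X_{1,i}|\le(1+\eta)\theta$, so $f(X_1)\le(1+\eta)\theta\|Y_1\|_{2,1}$. This proves (2). ∎

**Initialization.** Both attacks query one further independent block $X_0=\Gamma_0/\sqrt k$ in their first step. Apply (3), with $\eta=1/3$, to the coordinate vectors and to a top eigenvector of $H$. Except with probability $2(n+1)e^{-k/288}$, all rows of $X_0$ have norm at most $4/3$ and $f(X_0)\ge\frac34\|H\|$. Then $f(X_0)\le\frac43\|HX_0\|_{2,1}$, and so
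$$\mu_0:=\mu(X_0)\ge\tfrac9{16}f(X_0)\ge\frac{\mathrm{SDP}}{3n}.\tag{5}$$

**Proof of Theorem 4.1.** Take $\eta=1/3$. For each
$$\beta\in\{2^j\mu_0/n:\ 0\le j\le\lceil\log_2(3n)\rceil\},$$
run a $T$-step sweep with $w_0=\beta\mathbf 1$, all in parallel. Their first queries are $\Gamma_j/\sqrt k$ regardless of $\beta$. They can therefore be made in the same step as the query $X_0$.

Choose $k=O(\log(nT))$ so that (5) and Lemma B.2 hold for all the sweeps with probability at least $0.95$. The lemma is applied conditionally on $\Gamma_0$. The width is as claimed. We work on this event.

For one sweep, let $X^\beta=[X_1,\dots,X_T]$ and $s=\|HX^\beta\|_{2,1}$. Then $s\ge\|Y_1\|_{2,1}$ and $s\ge s_T-s_0$. Since $\theta=1$, inequality (2) gives $f(X^\beta)\le4s$. Hence $\mu(X^\beta)\ge s/4$, and
$$s_T\le n\beta+4\mu(X^\beta).$$

Let $\mu$ be the largest of $\mu_0$ and the numbers $\mu(X^\beta)$. By Lemma A.1(2), the attack knows a feasible $U$ with $f(U)\ge\mu$. Moreover, $\mu_0\le\mu\le\mathrm{SDP}\le3n\mu_0$. It can therefore select a sweep with $\mu\le n\beta<2\mu$, and this sweep has $s_T\le6\mu$.

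For the selected sweep, $U'=\frac34X_{T+1}$ is feasible. Put $z=n^{-1/(2T+1)}\mathrm{SDP}/(6\mu)$. By (1),
$$f(U)+f(U')\ge\tfrac{27}{64}\mu\,(1+z^{2T+1})\ge\tfrac{27}{64}\mu z=\tfrac9{128}\,n^{-1/(2T+1)}\,\mathrm{SDP}.$$

The attack rounds $U$ or $U'$, each with probability one half. It outputs zero if no sweep can be selected or if $U'$ is infeasible. The theorem follows because $0.95\cdot\frac12\cdot\frac2\pi\cdot\frac9{128}>\frac1{50}$. ∎

**Proof of Theorem 4.2.** Set
$$\eta=\varepsilon^2/16,\qquad T=\lceil4\varepsilon^{-1}\log(8n^2/\eta^3)\rceil.$$
Start from $X=X_0$ and perform $1+\lceil13/\varepsilon\rceil$ phases of the following form.

1. Rescale $X$ so that $\|HX\|_{2,1}=f(X)=\mu$, where $\mu=\mu(X)$.
2. Run a sweep with $w_{0,i}=|(HX)_i|+\eta\mu/n$ and $\beta=\eta^3\mu/n$.
3. Form $X'=[X,X_1,\dots,X_T]$. Replace $X$ by $X'$ if $\mu':=\mu(X')>\mu$.

Return $U=N(HX)$. The product $HX$ is always available from earlier queries. Choose $k=O(\varepsilon^{-4}\log(n/\varepsilon))$ so that (5) and Lemma B.2 hold in every phase with probability at least $1-\varepsilon$. The step count and width are as claimed. We work on this event.

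Consider one phase and put $s=\|HX'\|_{2,1}\ge\mu$. For $q\ge0$, the function $a\mapsto\sqrt{a^2+q}-a$ is nonincreasing. Applying this in each row gives $s_T-s_0\le s-\mu$. Since $s_0=(1+\eta)\mu$, we also have $s_T\le(1+\eta)s$. As $\theta\le\eta$, inequality (2) gives
$$f(X')\le\mu+(1+\eta)\big(\eta s+2(s-\mu)\big)\le(2+4\eta)s-\mu.\tag{6}$$

Feasibility gives $f(X_{T+1})\le(1+\eta)^2\mathrm{SDP}$. Combining this with (1) and $\mu\ge\mathrm{SDP}/(3n)$,
$$(\mathrm{SDP}/s_T)^{2T+1}\le(1+\eta)^3\,\mathrm{SDP}/\beta\le8n^2/\eta^3.$$
By the choice of $T$, $\mathrm{SDP}/s_T\le e^{\varepsilon/8}$. Hence
$$s\ge(1-\varepsilon/4)\,\mathrm{SDP}.\tag{7}$$
In particular, $\mu'=s^2/f(X')\ge s/3\ge\mathrm{SDP}/4$. So $\mu\ge\mathrm{SDP}/4$ after the first phase.

In a later phase, let $\Delta=1-\mu/\mathrm{SDP}$ and suppose that $\Delta\ge\varepsilon$. Put $a=\mu/s\le1$. By (7), $1-a\ge3\Delta/4$. By (6),
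$$\frac{\mu}{\mu'}\le(2+4\eta)a-a^2\le1-(1-a)^2+4\eta\le1-\frac5{16}\Delta^2.$$
The new gap is therefore at most $\Delta-\frac5{64}\Delta^2\le\Delta-\Delta^2/13$. Thus $1/\Delta$ grows by at least $1/13$ per phase until $\Delta<\varepsilon$, and $\Delta$ never increases. At the end, $\mu\ge(1-\varepsilon)\mathrm{SDP}$. Lemma A.1 completes the proof. ∎

## Appendix C: Analysis of Saturated PGA

**Proof of Theorem 3.1.**

*One step.* Zero rows of $H$ can be ignored. Put $r_i=|H_i|$, $s=\sum_ir_i$ and $U=N(H)$. The first iterate $\delta_1=\operatorname{sign}(Hg)$ is the rounding of $U$, so $\mathbb Ef(\delta_1)\ge\frac2\pi f(U)$. Lemma A.1(2) with $X=I$ gives $f(U)\ge s^2/\operatorname{tr}H\ge s$.

Let $x\in\{\pm1\}^n$ be optimal and let $y=Hx$. Then $\|y\|_1\ge\mathrm{OPT}$, so
$$q:=x^\top HUx=\sum_iy_i^2/r_i\ge\mathrm{OPT}^2/s.$$
Using $xx^\top/n\preceq I$ and Cauchy–Schwarz,
$$f(U)\ge\frac{f(Ux)}n\ge\frac{q^2}{n\,\mathrm{OPT}}\ge\frac{\mathrm{OPT}^3}{ns^2}.$$
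Multiplying by $f(U)^2\ge s^2$ gives $f(U)\ge n^{-1/3}\mathrm{OPT}$. The upper bound is Theorem 5.1 with $T=Q=1$.

*More steps.* For $\delta$ in the cube and $\delta'=\operatorname{sign}(H\delta)$, we have $f(\delta)\le\|H\delta\|_1\le\sqrt{f(\delta)f(\delta')}$. Hence $f(\delta')\ge\|H\delta\|_1\ge f(\delta)$. For $T\ge2$, this gives both $\mathbb Ef(\delta_T)\ge\frac2\pi s$ and
$$\mathbb Ef(\delta_T)\ge\mathbb E\|H\delta_1\|_1\ge\mathbb E\big[\langle y,\delta_1\rangle\operatorname{sign}\langle x,g\rangle\big]=\frac2\pi\sum_iy_i\arcsin\frac{y_i}{r_i\sqrt n}\ge\frac{2q}{\pi\sqrt n}.$$
The geometric mean of the two bounds is at least $\frac2\pi n^{-1/4}\mathrm{OPT}$.

*A trap.* Let $m=\lfloor(n-1)/2\rfloor$ and $a>0$. Let $A$ have one column $(a,0)^\top$, $m$ columns $(a,1)^\top/(2m)$ and $m$ columns $(-a,1)^\top/(2m)$. Add a zero column if needed, and put $H=A^\top A$. The all-ones vector shows that $\mathrm{OPT}\ge1$.

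The coordinates of $z=Ag$ are independent centered Gaussians. The first has variance at least $a^2$ and the second has variance $1/(2m)$. Therefore $a|z_1|>|z_2|$, except with probability at most $1/(a^2\sqrt{2m})$.

On this event, $A\delta_1=\pm(2a,0)^\top$, and all later iterates have the same image. Thus
$$R_T\le4a^2+\frac1{a^2\sqrt{2m}}.$$
Taking $a^2=\frac12(2m)^{-1/4}$ gives $R_T\le4(n-2)^{-1/4}$. ∎

## Appendix D: Lower Bounds

In both proofs, $v$ is uniform on $\{\pm n^{-1/2}\}^n$. We bound average performance on a random instance, so we may fix the attack's random seed. If the responses are inconsistent with every positive semidefinite matrix, we let the attack stop and output zero. By Gram–Schmidt and linearity, we may take its queries to be orthonormal without changing its number of steps.

### D.1 Few Steps

**Proof of Theorem 5.1.** Put $\nu=((Q+1)/n)^{1/(2T+1)}$. We may assume $\nu<1/12$, which implies $n>12^3$. Let
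$$H=3I+G+\lambda vv^\top,\qquad\lambda=1/(\sqrt2\,\nu),$$
where $G$ is an independent GOE matrix.

Let $\rho_t$ be the squared length of the projection of $v$ on the span of the queries in the first $t$ steps. Define $\rho_{T+1}$ by adding the output to that span. Let $I_t$ be the KL divergence, averaged over $v$, between the $t$-step transcript under $H$ and the one under $3I+G$.

Consider a query $x$, and let $P$ project onto the span of the preceding queries. By symmetry of $H$, the only new information is $(I-P)Hx$. By rotation invariance, the compression of $G$ to the unqueried subspace retains its GOE law conditionally on the past. So, given $v$ and the past, this response is Gaussian with covariance $(I-P+xx^\top)/n$. The spike shifts its mean by $\lambda\langle v,x\rangle(I-P)v$.

The query therefore contributes at most $n\lambda^2\langle v,x\rangle^2/2$ to the divergence. By the chain rule,
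$$I_t\le\tfrac12n\lambda^2\,\mathbb E\rho_t.$$

The span defining $\rho_{t+1}$ is determined by the $t$-step transcript and has dimension at most $Q+1$. Without the spike, it is independent of $v$. The variational formula for KL divergence, together with Lemma A.2 at $\theta=1/2$, gives
$$\tfrac n4\,\mathbb E\rho_{t+1}\le I_t+\tfrac{Q+1}2\log2.$$
Hence $\mathbb E\rho_{t+1}\le\nu^{-2}\mathbb E\rho_t+2\nu^{2T+1}$. Since $\rho_0=0$,
$$\mathbb E\rho_{T+1}\le\frac{2\nu}{1-\nu^2}\le3\nu.$$

By (F2), $\|G\|\le3$ with probability at least $0.99$. On that event, $H\succeq0$, $\mathrm{OPT}\ge\lambda n$ and $f(\delta)\le6n+\lambda n\rho_{T+1}$. The ratio is therefore at most $(6/\lambda+3\nu)/0.99\le12\nu$. ∎

### D.2 The 2/π Barrier

We make $H$ close to the projection onto a subspace spanned by one cube vertex and a random subspace of small relative dimension. The random part accounts for ratio about $2/\pi$. The following lemma shows that the vertex stays hidden.

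Fix $0<\alpha\le1/16$ and $0<\sigma<1$. Let $m=\lfloor(1-\alpha)n\rfloor$, let $G$ now be a standard Gaussian $m\times n$ matrix, and put
$$B=G\big(I-(1-\sigma)vv^\top\big).$$

**Lemma D.1.** *If an algorithm makes $q<m$ adaptive products with $B^\top B$ and outputs $\delta$, then*
$$\Pr\Big(\langle v,\delta\rangle^2>\tfrac\alpha2|\delta|^2\Big)\le(q+1)\Big(\frac2{\sigma\sqrt\alpha}\Big)^{q+1}e^{-\alpha^2n/16}.$$

*Proof.* Extend the orthonormal queries $x_1,\dots,x_q$ by a unit vector $x_{q+1}$, determined by the responses, so that their span contains $\delta$. At query $t$, reveal both $Bx_t$ and $B^\top Bx_t$. Let $\mathcal F_t$ be the resulting history.

Let $P_t$ project onto $\operatorname{span}(x_1,\dots,x_t)$, and let $R_t$ project onto $\operatorname{span}(Bx_1,\dots,Bx_t)$. Put $\rho_t=|P_tv|^2$.

Write $\mathbb P_v$ for the law of $B$ given $v$, and $\mathbb P_0$ for the standard Gaussian law. The history determines $BP_t$ and $R_tB$. Under $\mathbb P_0$, the remaining block $(I-R_t)B(I-P_t)$ is conditionally standard Gaussian between the two complementary subspaces.

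This follows by induction. The product $Bx_{t+1}$ reveals one column of that block. The product $B^\top Bx_{t+1}$ then reveals one row of what remains. Both directions are determined before they are read, so rotation invariance applies.

The likelihood ratio of the full matrix is
$$\frac{d\mathbb P_v}{d\mathbb P_0}=\sigma^{-m}\exp\Big(-\tfrac12(\sigma^{-2}-1)|Bv|^2\Big).$$
Since $(I-R_t)BP_t=0$, we have $|Bv|^2\ge|(I-R_t)B(I-P_t)v|^2$. Under $\mathbb P_0$, the right side has conditional law $(1-\rho_t)\chi^2_{m-t}$. Hence
$$\mathbb E_0\Big[\frac{d\mathbb P_v}{d\mathbb P_0}\,\Big|\,\mathcal F_t\Big]\le\sigma^{-m}\big(\rho_t+\sigma^{-2}(1-\rho_t)\big)^{-(m-t)/2}\le\sigma^{-t}(1-\rho_t)^{-m/2}.\tag{8}$$

Put $b=\alpha/2$ and $\theta=1-\alpha/4$. For fixed $v$, the event $\{\rho_t\le b<\rho_{t+1}\}$ belongs to $\mathcal F_t$, because $x_{t+1}$ is determined by $\mathcal F_t$. Change measure using (8). Under $\mathbb P_0$, the projection $P_{t+1}$ is independent of $v$, so Lemma A.2 and Markov's inequality give
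$$\Pr(\rho_t\le b<\rho_{t+1})\le\sigma^{-t}(1-b)^{-m/2}(1-\theta)^{-(t+1)/2}e^{-\theta nb/2}.$$

Now $-\log(1-b)\le b/(1-b)$ and $m/(1-b)\le(1-\alpha/2)n$. Therefore
$$(1-b)^{-m/2}e^{-\theta nb/2}\le e^{-\alpha^2n/16}.$$
Since $\rho_0=0$, summing over $t=0,\dots,q$ bounds $\Pr(\rho_{q+1}>b)$ by the stated quantity. Finally, $\langle v,\delta\rangle^2\le\rho_{q+1}|\delta|^2$. ∎

**Proof of Theorem 5.2.** Fix $\alpha\le1/16$. Choose an integer $d$ with $(1-\alpha^2/45)^d\le\alpha/2$, and set $\sigma=\alpha/(4d)$. Define
$$M=\frac{B^\top B}{5n},\qquad A=(I-M)^d,\qquad H=A^2.$$
Then $H\succeq0$, and $H\ne0$ because $M$ has a kernel. All estimates below hold with probability $1-o(1)$ as $n\to\infty$ with $\alpha$ fixed.

*The output misses $v$.* One gradient can be simulated by $2d$ products with $B^\top B$. By Lemma D.1, there is $c=c(\alpha)>0$ such that any attack with at most $cn$ gradients has
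$$|\langle v,\delta\rangle|\le\sqrt{\alpha n/2}.\tag{9}$$

*The matrix $A$ is nearly a projection.* Let $G_0=G(I-vv^\top)$ and $M_0=G_0^\top G_0/(5n)$. By (F2), $\|G\|\le\sqrt{5n}$, and the nonzero singular values of $G_0$ are at least $\alpha\sqrt n/3$. Thus $0\preceq M\preceq I$, and the spectrum of $M_0$ lies in $\{0\}\cup[\alpha^2/45,1]$. Also $\|B-G_0\|\le\sigma\|G\|$, so $\|M-M_0\|\le2\sigma$.

Let $\Pi$ project onto $\ker G_0$. Telescoping the $d$-th powers gives
$$\|A-\Pi\|\le2d\sigma+(1-\alpha^2/45)^d\le\alpha.\tag{10}$$
Since $\Pi v=v$ and $\sqrt n\,v$ is a vertex of the cube, $\mathrm{OPT}\ge(1-\alpha)^2n$.

*The rest of the kernel is far from the vertices.* Write $\Pi=vv^\top+\Pi_F$. Given $v$, the space $F$ is a uniformly random subspace of $v^\perp$ of dimension $r=n-1-m\le\alpha n$. It has the law of the range of $\widetilde\Gamma=(I-vv^\top)\Gamma$, where $\Gamma$ is a standard Gaussian $n\times r$ matrix.

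By (F2) and (F3), uniformly over unit vectors $a$,
$$|\widetilde\Gamma a|\ge(1-\sqrt\alpha-o(1))\sqrt n,$$
$$\|\widetilde\Gamma a\|_1\le\|\Gamma a\|_1+\sqrt n\,|\Gamma^\top v|\le\big(\sqrt{2/\pi}+2\sqrt\alpha+o(1)\big)n.$$
Since $\sqrt\alpha\le1/4$, for large $n$ this implies
$$\max_{x\in[-1,1]^n}|\Pi_Fx|=\max_{u\in F,\ |u|=1}\|u\|_1\le\big(\sqrt{2/\pi}+4\sqrt\alpha\big)\sqrt n.\tag{11}$$

*Conclusion.* By (9), (10) and (11),
$$\sqrt{f(\delta)}=|A\delta|\le|\langle v,\delta\rangle|+|\Pi_F\delta|+\alpha\sqrt n\le\big(\sqrt{2/\pi}+5\sqrt\alpha\big)\sqrt n.$$
On the exceptional event, $f(\delta)/\mathrm{OPT}\le1$. The ratio of the attack is therefore at most
$$\frac{\big(\sqrt{2/\pi}+5\sqrt\alpha\big)^2}{(1-\alpha)^2}+o(1),$$
where the $o(1)$ term is uniform over attacks. Choosing $\alpha$ small in terms of $\varepsilon$, and then $n_0$ large, proves the theorem. ∎
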